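# A Kurdyka–Łojasiewicz Inequality for Regularized Robust Optimization, Uniform in the Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic regularization replaces the inner maximum of a robust optimization problem by a log-integral-exp at temperature $\tau$. Integration does not preserve definability, so the Kurdyka–Łojasiewicz (KL) theory of tame optimization does not apply to the result. We consider finite sums of maxima of Lipschitz losses, with compact convex parameter and perturbation sets, all definable in an arbitrary o-minimal structure. We prove that the regularized objectives satisfy one KL inequality, with the same desingularizing function for all small $\tau$, at distance at least $\kappa\tau\log(1/\tau)$ from a fixed finite set of values. This holds for every $\kappa$ larger than the dimension of the perturbation, and can fail otherwise. It follows that the subgradient flow with temperature $t^{-\alpha}$ converges for all such losses exactly when $\alpha>1$. When the losses also have Lipschitz gradients in the parameter, the smoothed SGD of Piat, Fadili, Jurie and Da Veiga converges almost surely to a single critical point, for an explicit range of power schedules and with $\tau^{-m-1}$ Monte Carlo samples per step, $m$ being the perturbation dimension. The method also gives the KL inequality at the zero level for integrals of nonnegative definable functions, under a domination condition.

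**Keywords** Robust optimization, Entropic regularization, KL inequality, O-minimal structures, SGD.

## 1 Introduction

Convergence of first-order methods to a single point, in the absence of convexity, rests mostly on the KL inequality. Every definable function satisfies it [2, 3], and definability survives sums, compositions and maximization. It does not survive integration. Smoothing a maximum by an integral therefore removes the inner maximization from a robust problem, but also removes the main tool for analyzing the algorithm. This paper recovers that tool outside a window of values whose width we determine.

### 1.1 Problem statement

Given a parameter set $\Xi\subset\mathbb R^p$ and a perturbation set $\mathcal C\subset\mathbb R^m$, consider

$$\min_{\theta\in\Xi}\Big\{G(\theta)=\frac1M\sum_{i=1}^M g_i(\theta)\Big\},\qquad g_i(\theta)=\max_{u\in\mathcal C}\mathcal L_i(\theta,u).\tag{1}$$

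Pointwise robust optimization is the case $\mathcal L_i(\theta,u)=\mathcal L(\theta,z_i+u)$. The dual of empirical Wasserstein distributionally robust optimization also has this form, with the multiplier included in $\theta$ and restricted to a compact interval.

Piat, Fadili, Jurie and Da Veiga [1] approach (1) through

$$G_\tau(\theta)=\frac1M\sum_{i=1}^M\tau\log\Big(\frac1{|\mathcal C|}\int_{\mathcal C}e^{\mathcal L_i(\theta,u)/\tau}\,\mathrm du\Big).\tag{2}$$

They estimate $\nabla G_\tau$ by Monte Carlo and run SGD while $\tau$ decreases. Their analysis uses definability of $G$, or of a sampled objective with fixed sample size, and its conclusions concern cluster points.

We ask whether the family $(G_\tau)_{\tau>0}$ itself has the geometry of a tame function, uniformly as $\tau\to0$. We also ask how fast one must cool for the iterates to converge.

### 1.2 Contributions

Assumptions (H.1)–(H.3) are stated in Section 2.2.

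1. **A KL inequality uniform in the temperature** (Theorem 4.2). For definable Lipschitz losses, possibly nonsmooth, one desingularizing function works for all small $\tau$, outside a $\kappa\tau\log(1/\tau)$-neighborhood of finitely many values. The condition $\kappa>m$ is sharp.

2. **A sharp cooling threshold** (Theorem 5.1, Proposition 5.2). For the same losses, the flow has finite length if $\tau(t)$ decreases and is $O(t^{-1-\epsilon})$. There is a smooth definable loss for which a trajectory fails to converge whenever $\int\tau=\infty$.

3. **Convergence of the iterates** (Theorem 5.3). Suppose also that the losses have Lipschitz gradients in $\theta$. Take steps $k^{-b}$ and temperatures $k^{-a}$ with $2/3<b\le1$ and $a+b>1$. Then Algorithm 3 of [1] converges almost surely to one critical point, with a sample size polynomial in $1/\tau$.

4. **A KL inequality for expectations** (Theorem 3.4). Integrals of nonnegative definable functions that are Lipschitz in $\theta$ and suitably dominated satisfy the KL inequality at the level zero.

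The common ingredient is Proposition 3.2. It approximates the derivative of a log-integral by a definable function, with a definable error bound whose integral along definable curves is very small.

### 1.3 Relation to prior work

Pointwise consistency of $\nabla G_\tau$ is studied in [1, 6]. Le [5] observes that the distance from $\nabla G_\tau(\theta)$ to $\partial^CG(\theta)$ cannot in general vanish uniformly, and proves graphical convergence instead. Under weak convexity and further regularity, he obtains the rate $\sqrt{\tau\log(1/\tau)}$. Our inequality holds down to the scale $\tau\log(1/\tau)$ and needs no weak convexity. Schechtman [7] treats smoothing families that are themselves definable, which (2) need not be.

Whether parametric integrals of definable functions remain tame is a question of van den Dries [8]. For globally subanalytic integrands the answer is positive [9, 10], and Bolte, Le and Pauwels [11] use this in stochastic optimization. Those theorems do not cover $e^{\mathcal L/\tau}$ jointly in $(\theta,\tau)$. Already the error function is not definable in $\mathbb R_{\rm an,exp}$ [12]; see also [13].

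We borrow several ideas. Lemma 3.3 abstracts Kurdyka's argument [2], also known as the talweg method [4]. Rearrangement in successive variables is classical, and a comparison of definable sets with boxes appears in [14]. Proposition 5.2 combines a structure of Rolin, Sanz and Schäfke [15] with a variant of the spiral of Palis and de Melo [16]. The SGD analysis uses the Moreau envelope as in [17], time windows as in [18], and an importance sampling bias bound as in [19]. For subgradient descent on semialgebraic functions without smoothing, see [20].

### 1.4 Organization of the paper

Section 2 fixes the setting. Section 3 treats general integrals, Section 4 the regularized objective, and Section 5 the dynamics. The proofs are in Appendix A.

## 2 Preliminaries and assumptions

### 2.1 Preliminaries

We write $\partial^C$ for the Clarke subdifferential, $N_\Xi$ for the normal cone, $|\cdot|$ for Lebesgue measure of a set, and $f'(w;e)$ for a one-sided directional derivative. The constant $C$ may change from line to line. Set

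$$\operatorname{crit}G=\{\theta\in\Xi:\ 0\in\partial^CG(\theta)+N_\Xi(\theta)\}.$$

A *desingularizing function* is a continuous concave $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ that is $\mathscr C^1$ on $(0,\infty)$ with $\varphi'>0$.

**Tameness.** Fix an o-minimal structure on the real field. By [21] we may enlarge it to contain $\exp$. We use definable choice and the following standard facts [22].

- **(O.1)** The members of a definable family of functions of one variable are piecewise $\mathscr C^1$ and monotone, with a uniformly bounded number of pieces. Hence one-sided limits exist and bounded definable curves have finite length.
- **(O.2)** Definable sets are Borel. They are null exactly when they have empty interior.
- **(O.3)** Locally Lipschitz definable functions are directionally differentiable. Their directional derivatives and Clarke subdifferentials are definable, also in families.
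- **(O.4)** For such a function $f$ and an absolutely continuous curve $\theta$, for almost every $t$, $(f\circ\theta)'(t)=\langle\xi,\dot\theta(t)\rangle$ for all $\xi\in\partial^Cf(\theta(t))$ [23, Theorem 5.8].

### 2.2 Main assumptions

**(H.1)** $\Xi$ and $\mathcal C$ are nonempty, compact, convex and definable, and $\mathcal C$ has nonempty interior. The set $\Theta\supset\Xi$ is bounded, open, convex and definable.

**(H.2)** Each $\mathcal L_i:\Theta\times\mathcal C\to\mathbb R$ is definable and $\Lambda$-Lipschitz.

**(H.3)** Each $\mathcal L_i(\cdot,u)$ is differentiable with $\beta$-Lipschitz gradient, where $\beta>0$.

**Remark 2.1.** ReLU networks with the usual losses satisfy (H.2). We need (H.3) only to identify limits as critical points and to discretize the flow. Concavity in $u$ is never assumed.

## 3 Integrals of definable functions

Let $Q=(0,1)^d$ and $\pi(x)=x_1\cdots x_d$. For a definable $f:W\times Q\to[0,1]$, put $I(w)=\int_Qf(w,x)\,\mathrm dx$. Although $I$ need not be definable, the monotone rearrangement of $f$ is.

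**Lemma 3.1.** *There is a definable $f^*:W\times Q\to[0,1]$, nonincreasing in each $x_j$, such that $\int_Qf^*(w,x)\,\mathrm dx=I(w)$ and*

$$\sup_x|f^*(w,x)-f^*(w',x)|\le\sup_x|f(w,x)-f(w',x)|.$$

*The definable function $[f](w)=\sup_x\pi(x)f^*(w,x)$ vanishes exactly where $I$ does. Elsewhere,*

$$[f]\le I\le[f]\big(1+\log(1/[f])\big)^d\le C\sqrt{[f]}.\tag{3}$$

Now suppose that $W\subset\mathbb R^n$ is bounded and open, that $I>0$ on $W$, and that $f$ is locally Lipschitz in $w$, uniformly in $x$. For $0<\delta\le e^{-e}$, let $W_\delta$ be the set of $w$ with $I(w)\ge\delta$ that have a neighborhood on which all the $f(\cdot,x)$ are $\delta^{-1}$-Lipschitz.

**Proposition 3.2.** *Under these hypotheses there are functions $A_\delta(w,e)$ and $B_\delta(w,e)$, definable in $(\delta,w,e)$ and positively homogeneous in $e\in\mathbb R^n$, with the following properties.*

*(i) For all $\delta,w,e$, we have $|(\log I)'(w;e)-A_\delta(w,e)|\le B_\delta(w,e)$.*

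*(ii) For every definable $\mathscr C^1$ curve $w:(0,\eta)\to W$ there is $C$ such that, for all $\delta$,*

$$\int_{\{y:\ w(y)\in W_\delta\}}B_\delta\big(w(y),\dot w(y)\big)\,\mathrm dy\le C\big(\log\log(1/\delta)\big)^{2d+1}.$$

The next lemma turns estimates along curves into a pointwise inequality.

**Lemma 3.3.** *Let $X$ be a bounded definable set, and let $Y:X\to(0,\infty)$ and $\sigma:X\to[0,\infty)$ be definable. Suppose that every definable $\mathscr C^1$ curve $w:(0,\eta)\to X$ with $Y(w(y))=y$ satisfies*

$$\lim_{y\to0^+}\sigma(w(y))\|\dot w(y)\|\in(0,\infty].$$

*Then there are $\eta_0>0$ and a desingularizing function $\varphi$, with $\varphi'$ definable, such that $\varphi'(Y)\sigma\ge1$ on $\{Y<\eta_0\}$.*

A first consequence concerns population risks.

**Theorem 3.4.** *Let $\Xi,\Theta$ be as in (H.1), and let $q(z)=K\prod_{j=1}^d(1+z_j^2)^{-1}$ for some $K>0$. Let $f:\Theta\times\mathbb R^d\to\mathbb R_+$ be definable, with $f(\theta,z)\le q(z)$ and with $f(\cdot,z)$ being $q(z)$-Lipschitz. Put $R(\theta)=\int f(\theta,z)\,\mathrm dz$. There are $\eta>0$ and a desingularizing function $\varphi$ such that*

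$$\varphi'(R(\theta))\operatorname{dist}\big(0,\partial^CR(\theta)+N_\Xi(\theta)\big)\ge1\qquad\text{for all }\theta\in\Xi\text{ with }0<R(\theta)<\eta.$$

For example, $f$ may be a Gaussian density times a nonnegative definable loss, robust or not, whose size and Lipschitz constant grow polynomially in $z$. The theorem then gives the KL property at every parameter with zero population risk.

See Appendices A.1–A.4 for the proofs.

## 4 Entropic regularization

### 4.1 Regularized objective

Let $\mu^i_{\theta,\tau}$ be the probability measure on $\mathcal C$ with density proportional to $e^{\mathcal L_i(\theta,\cdot)/\tau}$. Using integrals of measurable selections, define

$$D_\tau(\theta)=\frac1M\sum_{i=1}^M\int_{\mathcal C}\partial^C_\theta\mathcal L_i(\theta,u)\,\mathrm d\mu^i_{\theta,\tau}(u)+N_\Xi(\theta).$$

Under (H.3), this is $\nabla G_\tau(\theta)+N_\Xi(\theta)$. Put $c_0=\Lambda\operatorname{diam}\mathcal C$ and

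$$U_i=g_i-\mathcal L_i\ge0,\qquad Z_i=\frac1{|\mathcal C|}\int_{\mathcal C}e^{-U_i/\tau}\,\mathrm du,\qquad\omega(\tau)=m\tau\log(1/\tau)+(m+c_0)\tau.$$

We record some standard estimates.

**Lemma 4.1.** *Assume (H.1)–(H.2), and let $0<\tau\le1$.*

*(i) We have $e^{-c_0}\tau^m\le Z_i\le1$ and $0\le-\partial_\tau G_\tau\le\omega'(\tau)$. In particular $0\le G-G_\tau\le\omega(\tau)$.*

*(ii) Under (H.3), for all $\theta,\theta'\in\Xi$ and $\xi\in D_\tau(\theta)$,*

$$G_\tau(\theta')\ge G_\tau(\theta)+\langle\xi,\theta'-\theta\rangle-\tfrac\beta2\|\theta'-\theta\|^2.\tag{4}$$

*Moreover, if $\tau_n\to0$, $\theta_n\to\bar\theta$ and $\operatorname{dist}(0,D_{\tau_n}(\theta_n))\to0$, then $\bar\theta\in\operatorname{crit}G$.*

### 4.2 The uniform inequality

**Theorem 4.2.** *Assume (H.1)–(H.2), and let $\kappa>m$. There are a nonempty finite set $\mathcal V\subset\mathbb R$, a number $\tau_0>0$ and a desingularizing function $\varphi$ such that*

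$$\varphi'\big(\operatorname{dist}(G_\tau(\theta),\mathcal V)\big)\,\operatorname{dist}\big(0,D_\tau(\theta)\big)\ge1\tag{5}$$

*for all $\theta\in\Xi$ and $0<\tau\le\tau_0$ satisfying*

$$\operatorname{dist}(G_\tau(\theta),\mathcal V)\ge\kappa\tau\log(1/\tau).$$

*Under (H.3), one can take $\mathcal V\subset G(\operatorname{crit}G)$.*

See Appendices A.5–A.6 for the proofs. Since $\varphi'$ is nonincreasing, the inequality remains true if finitely many points are added to $\mathcal V$. Letting $\kappa$ decrease to $m$ gives a rate that needs no nondegeneracy of the critical points.

**Corollary 4.3.** *Under (H.1)–(H.3), as $\tau\to0$,*

$$\sup_{\theta:\ 0\in D_\tau(\theta)}\operatorname{dist}\big(G_\tau(\theta),G(\operatorname{crit}G)\big)\le(m+o(1))\,\tau\log(1/\tau).$$

**Remark 4.4 (Sharpness).** Take $\mathcal C=[0,1]^m$ and $\mathcal L_i=-2\sum_ju_j$. Then $G=0$, every $\theta$ is critical for $G_\tau$, and

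$$G_\tau=m\tau\log\big(\tfrac\tau2(1-e^{-2/\tau})\big)<-m\tau\log(1/\tau).$$

Thus Theorem 4.2 fails for $\kappa\le m$. Proposition 5.2 shows that some window is needed even if $\mathcal V$ and $\varphi$ may depend on $\tau$.

## 5 Robust optimization with a vanishing temperature

### 5.1 Continuous time

Let $\tau:\mathbb R_+\to(0,1]$ be $\mathscr C^1$ and nonincreasing. Consider locally absolutely continuous curves in $\Xi$ satisfying

$$-\dot\theta(t)\in D_{\tau(t)}(\theta(t))\qquad\text{for almost every }t\ge0.\tag{6}$$

**Theorem 5.1.** *Assume (H.1)–(H.2), and suppose $\tau(t)=O(t^{-1-\epsilon})$ for some $\epsilon>0$. Every solution of (6) has finite length, and therefore converges. Under (H.3), its limit belongs to $\operatorname{crit}G$.*

**Proposition 5.2.** *In a suitable o-minimal structure, there is a $\mathscr C^\infty$ loss satisfying (H.1)–(H.3), with $M=1$ and $p=m=2$, that has the following property. Whenever $\int_0^\infty\tau(t)\,\mathrm dt=\infty$, some solution of (6) has a whole circle of cluster points.*

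See Appendices A.7–A.8 for the proofs. For $\tau(t)=(1+t)^{-\alpha}$, convergence is thus guaranteed exactly when $\alpha>1$.

Proposition 5.2 includes constant schedules. Since bounded gradient trajectories of definable $\mathscr C^1$ functions converge [2], the functions $G_\tau$ in that example are definable in no o-minimal structure.

### 5.2 Stochastic gradient descent

The following is Algorithm 3 of [1]. Start from $\theta_1\in\Xi$. At step $k$, draw a uniform minibatch $\mathcal B_k\subset\{1,\dots,M\}$ of any prescribed positive size, and uniform points $u_1,\dots,u_{N_k}\in\mathcal C$. All draws are independent. Then set

$$d_k=\frac1{\#\mathcal B_k}\sum_{i\in\mathcal B_k}\frac{\sum_je^{\mathcal L_i(\theta_k,u_j)/\tau_k}\nabla_\theta\mathcal L_i(\theta_k,u_j)}{\sum_je^{\mathcal L_i(\theta_k,u_j)/\tau_k}},\qquad\theta_{k+1}=\mathrm P_\Xi(\theta_k-\gamma_kd_k).$$

**Theorem 5.3.** *Assume (H.1)–(H.3). Let $\gamma_k=\gamma_1k^{-b}$ and $\tau_k=\tau_1k^{-a}$, with $\gamma_1>0$, $0<\tau_1\le1$ and*

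$$\tfrac23<b\le1,\qquad a+b>1,\qquad N_k\ge\tau_k^{-m-1}.$$

*Then, almost surely, $(\theta_k)$ converges to a point of $\operatorname{crit}G$.*

See Appendix A.9 for the proof.

**Remark 5.4.** The condition $a+b>1$ says that $\sum\gamma_k\tau_k<\infty$, the discrete counterpart of the threshold above. A gradient error of order $\sqrt{\tau_k}$ would be summable only for $a>2(1-b)$. The analysis in [1] requires $N_k$ to be exponential in $1/\tau_k$. We prove sharpness only for the flow.

## 6 Conclusion

For finite sums of definable Lipschitz losses, entropic regularization can destroy definability, but it preserves the KL inequality outside a window of order $\tau\log(1/\tau)$. This is enough to obtain convergence to a single point under sufficiently fast cooling.

The desingularizing functions are not explicit, and the sample size in Theorem 5.3 is still exponential in $m$. Effective bounds for polynomial losses would be a natural next step.

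## A Proofs

### A.1 Proof of Lemma 3.1

The nonincreasing rearrangement of $h:(0,1)\to[0,1]$ is

$$\mathsf Rh(t)=\sup\{s\ge0:\ |\{h>s\}|>t\},\qquad\sup\emptyset=0.$$

It preserves the integral. If $h_1\le h_2+c$ with $c\ge0$, then $\mathsf Rh_1\le\mathsf Rh_2+c$. It also preserves definability in families, because $|\{h>s\}|$ is the total length of a uniformly bounded number of intervals with definable endpoints.

Apply $\mathsf R$ successively in $x_1,\dots,x_d$ to obtain $f^*$. The order property gives the contraction estimate. It also shows that each step preserves the monotonicity already obtained.

Integrating over the box $\prod_j(0,x_j)$ gives $I\ge\pi(x)f^*(w,x)$, so $[f]\le I$. Conversely, $f^*\le\min(1,[f]/\pi)$. Under Lebesgue measure on $Q$, the variable $-\log\pi$ has the Gamma law of shape $d$. Hence, for $0<s\le1$,

$$\int_Q\min\big(1,s/\pi(x)\big)\,\mathrm dx=s\sum_{j=0}^d\frac{\log^j(1/s)}{j!}\le s\big(1+\log(1/s)\big)^d.\tag{7}$$

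This proves (3). □

### A.2 Proof of Proposition 3.2

**Step 1: a second rearrangement in logarithmic coordinates.** Put

$$T=\log(1+1/\delta),\qquad\psi(s)=\delta(e^{Ts}-1).$$

The map $\psi$ is an increasing bijection of $(0,1)$, with $\psi'=T(\psi+\delta)\le2T$. Suppressing the dependence on $\delta$, define

$$\tilde f(w,x)=f^*\big(w,\psi(x_1),\dots,\psi(x_d)\big)\prod_j\psi'(x_j),$$

$$h(w)=\sup_x\tilde f(w,x),\qquad\hat f=(\tilde f/h)^*,\qquad\nu(w)=\sup_x\pi(x)\hat f(w,x).$$

These functions are definable jointly with $\delta$. We have $h\ge I>0$ and $I=h\int_Q\hat f$.

Suppose $I(w)\ge\delta$. Since $\prod_j(x_j+\delta)\le\pi(x)+2^d\delta$,

$$h\le T^d\big([f]+2^d\delta\big)\le(1+2^d)T^dI.$$

Thus $\int\hat f\ge T^{-d}/(1+2^d)$. By (3),

$$\nu(w)\ge\epsilon_\delta:=c_dT^{-2d}\qquad\text{whenever }I(w)\ge\delta,\tag{8}$$

where $c_d\in(0,1)$ depends only on $d$.

**Step 2: definable upper bounds for integrals.** Step 1 used no regularity in $w$. Given any definable family $\phi$ with values in $[0,1]$, apply it to $\max(\phi,\delta)$ and set

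$$\mathsf M_\delta\phi=h\nu\big(1+\log(1/\nu)\big)^d,$$

with the corresponding $h$ and $\nu$. This is definable in $\delta$ and in the parameters of $\phi$. By (3) and (8),

$$\int_Q\phi\le\mathsf M_\delta\phi\le C(\log T)^d\Big(\int_Q\phi+\delta\Big).\tag{9}$$

**Step 3: construction of $A_\delta$ and $B_\delta$.** Return to $f$. By Lemma 3.1, the local Lipschitz constants of $\tilde f(\cdot,x)$ and $h$ are at most $(2T)^d$ times that of the family $f$. Hence $\hat f$ is locally Lipschitz in $w$, uniformly in $x$. The definable function

$$S(w,e)=\sup_x|\hat f'(w,x;e)|$$

is therefore finite. Using $\tilde f\le h$ and $h\ge I$, we get

$$S(w,e)\le2(2T)^d\delta^{-2}\|e\|\qquad\text{on }W_\delta.\tag{10}$$

Let $P(w,e)=\int_Q|\hat f'(w,x;e)|\,\mathrm dx$. Differentiate $I=h\int\hat f$ by dominated convergence. Since $\int\hat f\ge\nu$,

$$\big|(\log I)'(w;e)-h'(w;e)/h(w)\big|\le P(w,e)/\nu(w).$$

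Define

$$A_\delta=\frac{h'(w;e)}{h(w)},\qquad B_\delta=\frac S\nu\,\mathsf M_{\delta^3}\Big(\frac{|\hat f'(w,\cdot\,;e)|}S\Big),$$

with $B_\delta=0$ when $S=0$. Both are definable and positively homogeneous in $e$. The first inequality in (9) gives (i).

On $W_\delta$, (8) and (10) give $\delta^3S/\nu\le C\delta T^{3d}\|e\|\le C\|e\|$. The second inequality in (9) then yields

$$B_\delta\le C(\log T)^d\big(P/\nu+\|e\|\big)\qquad\text{on }W_\delta.\tag{11}$$

**Step 4: integration along a curve.** The function $y\mapsto\hat f(w(y),x)$ is locally Lipschitz, takes values in $[0,1]$, and has right derivative $\hat f'(w,x;\dot w)$. By (O.1), it has at most $N$ intervals of monotonicity, with $N$ independent of $(\delta,x)$.

On $W_\delta$ we have $\nu\ge\max(\pi(x)\hat f,\epsilon_\delta)$. Substituting $r=\hat f(w(y),x)$ on each interval gives

$$\int_{\{w(y)\in W_\delta\}}\frac{P(w,\dot w)}{\nu(w)}\,\mathrm dy\le N\int_Q\int_0^1\frac{\mathrm dr\,\mathrm dx}{\max(r\pi(x),\epsilon_\delta)}\le N\big(1+\log(1/\epsilon_\delta)\big)^{d+1}.$$

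The last inequality is (7) in dimension $d+1$. Since the curve has finite length, (11) proves (ii). □

### A.3 Proof of Lemma 3.3

If $\inf Y>0$, there is nothing to prove. Otherwise $Y(X)$ contains an interval $(0,\eta)$. On it, put $s(y)=\inf\{\sigma(w):Y(w)=y\}$.

Choose a definable curve with $Y(w(y))=y$ and $\sigma(w(y))\le s(y)+y$. It is $\mathscr C^1$ near $0$, and the hypothesis gives $1/(s(y)+y)\le C\|\dot w(y)\|$ there. So $1/(s(y)+y)$ is integrable near $0$.

The definable function $y/(s(y)+y)$ has a limit at $0$, and integrability forces this limit to be $0$. Hence $s(y)\ge y$ for small $y$, and $1/s$ is integrable near $0$.

On a small interval $(0,\eta_0]$, the function $1/s$ is continuous and monotone. If it is nonincreasing, take $\varphi'=1/s$ there and extend by a constant. Otherwise it is bounded, and a linear $\varphi$ works. □

### A.4 Proof of Theorem 3.4

**Admissible directions.** Let $f(\theta,x)$ be a definable family that is uniformly Lipschitz in $\theta$. Call $v$ *admissible at* $\theta\in\Xi$ if $v\perp N_\Xi(\theta)$ and, for almost every $x$,

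$$\langle\xi,v\rangle=f'(\theta,x;v)\qquad\text{for all }\xi\in\partial^C_\theta f(\theta,x).$$

By (O.2)–(O.3), this is a definable condition on $(\theta,v)$. It holds for $v=0$ and is invariant under positive scaling of $v$.

The velocity of a locally absolutely continuous curve in $\Xi$ is admissible at almost every time. Indeed, for $n\in N_\Xi(\theta(t))$, the function $s\mapsto\langle n,\theta(s)\rangle$ is maximal at $t$, which gives the orthogonality. The other condition follows from (O.4) and Fubini's theorem.

**Proof of the theorem.** Substitute $z_j=(1-x_j)^{-1}-x_j^{-1}$, whose derivative is at most $C(1+z_j^2)$. After division by a constant, we may assume that $f:\Theta\times Q\to[0,1]$ is $1$-Lipschitz in $\theta$ and that $R=I$.

Apply Proposition 3.2 on $W=\{R>0\}=\{[f]>0\}$, which is open and definable. On $X=W\cap\Xi$, put $Y=[f]$ and

$$\sigma(\theta)=Y(\theta)\sup\big\{|A_\delta(\theta,v)|-B_\delta(\theta,v):\ 0<\delta\le e^{-e},\ v\text{ admissible},\ \|v\|\le1\big\}.$$

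Let $\xi\in\partial^CR(\theta)+N_\Xi(\theta)$. Since $\partial^CR\subset\int\partial^C_\theta f$ [24, Theorem 2.7.2], we have $\langle\xi,v\rangle=R'(\theta;v)$ for admissible $v$. Hence $0\le\sigma/Y\le\|\xi\|/R$.

Take a curve $\theta(\cdot)$ as in Lemma 3.3 and fix $y_1$ in its domain. For small $y$, the arc $\theta([y,y_1])$ lies in $W_\delta$ with $\delta=y$. Proposition 3.2 and (3) give

$$\int_y^{y_1}\sigma(\theta(s))\|\dot\theta(s)\|\frac{\mathrm ds}s\ge\log\frac{R(\theta(y_1))}{R(\theta(y))}-C\big(\log\log(1/y)\big)^{2d+1}=(1-o(1))\log(1/y).$$

The limit in Lemma 3.3 is therefore at least $1$. We obtain $Y\varphi'(Y)\|\xi\|/R\ge1$ for small $Y$.

The positive definable function $y\varphi'(y)\le\varphi(y)$ tends to $0$, so it is nondecreasing near $0$. Since $Y\le R$, it follows that $\varphi'(R)\|\xi\|\ge1$ for small $R$. □

### A.5 Proof of Lemma 4.1

The bound on $Z_i$ is that of [1, Theorem 4.2]. If $u^\star$ is a maximizer, then $U_i\le c_0\tau$ on $(1-\tau)u^\star+\tau\mathcal C$, a subset of $\mathcal C$ of volume $\tau^m|\mathcal C|$.

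Next, $G_\tau=G+\frac\tau M\sum_i\log Z_i$ and

$$\partial_\tau(\tau\log Z_i)=\log Z_i+\tau^{-1}\int U_i\,\mathrm d\mu^i_{\theta,\tau}.$$

This is at least $\log Z_i\ge-\omega'(\tau)$. It is also minus the relative entropy of $\mu^i_{\theta,\tau}$ with respect to the uniform law, so it is nonpositive. This proves (i).

Under (H.3), Hölder's inequality shows that $G_\tau+\frac\beta2\|\cdot\|^2$ is convex, which gives (4). Passing to the limit in (4) shows that $\bar\theta$ minimizes $G+\frac\beta2\|\cdot-\bar\theta\|^2$ on $\Xi$. Hence $\bar\theta\in\operatorname{crit}G$. □

### A.6 Proof of Theorem 4.2

Write $w=(\theta,\tau)$, $F(w)=G_\tau(\theta)$ and $\ell=\log(1/\tau)$. We work on $W=\Theta\times(0,e^{-e})$. An affine change of $u$ leaves $F$, $Z_i$ and $D_\tau$ unchanged, so assume $\mathcal C\subset(0,1)^m$.

**Step 1: definable approximations of $F$ and its derivative.** Let $d=mM$. For $x=(u_1,\dots,u_M)\in Q$, set

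$$f(w,x)=\exp\Big(-\frac1\tau\sum_iU_i(\theta,u_i)\Big)\quad\text{if }x\in\mathcal C^M,\qquad f(w,x)=0\quad\text{otherwise}.$$

Then $I=|\mathcal C|^M\prod_iZ_i\ge\tau^d/C$, and

$$F=G+\tau\big(M^{-1}\log I-\log|\mathcal C|\big).$$

The functions $f(\cdot,x)$ are $(C/\tau)$-Lipschitz on a common neighborhood of $w$. Consequently, for all small $t$,

$$\{w\in W:\ \tau\ge t\}\subset W_\delta\qquad\text{with }\delta=t^{d+1}.\tag{12}$$

Define $\lambda=M^{-1}\log[f]-\log|\mathcal C|$ and $H=G+\tau\lambda$. By (3), $0\le\log I-\log[f]\le C\log\ell$. Hence

$$|F-H|\le C\tau\log\ell.\tag{13}$$

For $e=(v,s)\in\mathbb R^p\times\mathbb R$, put

$$\Gamma_\delta(w,e)=G'(\theta;v)+\frac\tau MA_\delta(w,e)+s\lambda(w).$$

The functions $H$ and $\Gamma_\delta$ are definable, and Proposition 3.2(i) gives

$$|F'(w;e)-\Gamma_\delta(w,e)|\le\tau B_\delta(w,e)+C|s|\log\ell.\tag{14}$$

**Step 2: a definable lower bound for $\operatorname{dist}(0,D_\tau)$.** Let $v$ be admissible at $\theta\in\Xi$ for every $\mathcal L_i$, in the sense of Appendix A.4. Differentiation under the integral in (2) gives

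$$F'(w;e)=\langle\xi,v\rangle+s\,\partial_\tau G_\tau(\theta)\qquad\text{for all }\xi\in D_\tau(\theta).\tag{15}$$

By (14), (15) and Lemma 4.1(i), there is a constant $C_1$ such that

$$\Sigma_\delta(w,e):=|\Gamma_\delta(w,e)|-\tau B_\delta(w,e)-|s|(m\ell+C_1\log\ell)\le\|\xi\|\,\|v\|.$$

Let $\sigma(w)$ be the supremum of $\Sigma_\delta(w,(v,s))$ over $\delta$, $s$ and admissible $v$ with $\|v\|\le1$. Then $\sigma$ is definable and

$$0\le\sigma(w)\le\operatorname{dist}(0,D_\tau(\theta)).\tag{16}$$

By homogeneity, $\sigma(w)\|v\|\ge\Sigma_\delta(w,e)$ for admissible $v\neq0$. This also holds for $v=0$, where $\Sigma_\delta\le0$. Using (14) again, for every $\delta$,

$$\sigma(w)\|e\|\ge|F'(w;e)|-2\tau B_\delta(w,e)-|s|(m\ell+C\log\ell).\tag{17}$$

**Step 3: the estimate along curves.** Fix $c\in\mathbb R$ and $\kappa'\in(m,\kappa)$. Set

$$X=\{w\in W:\ \theta\in\Xi,\ |H(w)-c|\ge\kappa'\tau\ell\},\qquad Y=|H-c|.$$

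Let $w(y)=(\theta(y),\tau(y))$ be a definable $\mathscr C^1$ curve in $X$ with $Y(w(y))=y$. Since $\tau\ell\le y/\kappa'$, we have $\tau(y)\to0$. So $\tau$ is increasing near $0$, and $F(w(y))\to c$ by (13).

The direction $\dot\theta$ is admissible almost everywhere, so we can integrate (17) over $(0,y)$. On the right-hand sides below, $\tau$ and $\ell$ are evaluated at the endpoint $y$.

- The function $F\circ w$ is locally Lipschitz, so
$$\int_0^y|F'(w;\dot w)|\ge|F(w(y))-c|\ge y-o(\tau\ell).$$

- For the second term, let $t_j=2^{-j}\tau(y)$ for $j\ge1$. On the interval where the temperature lies in $(t_j,2t_j]$, use (17) with $\delta=t_j^{d+1}$. By (12) and Proposition 3.2(ii), the total contribution is at most
$$C\sum_{j\ge1}t_j\big(\log\log(1/t_j)\big)^{2d+1}=o(\tau\ell).$$

- The third term contributes
$$\int_0^{\tau(y)}\big(m\log(1/t)+C\log\log(1/t)\big)\,\mathrm dt=(m+o(1))\tau\ell.$$

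Combining these bounds with $\tau\ell\le y/\kappa'$ gives

$$\frac1y\int_0^y\sigma(w)\|\dot w\|\ge1-\frac m{\kappa'}-o(1).$$

The integrand is definable, so it has a limit at $0$. This limit is positive because $\kappa'>m$. Lemma 3.3 now provides $\eta_0$ and $\varphi_0$ such that $\varphi_0'(Y)\sigma\ge1$ on $X\cap\{Y<\eta_0\}$.

**Step 4: conclusion.** Suppose $\kappa\tau\ell\le|F-c|<\eta_c:=\eta_0/2$. For $\tau$ below a fixed threshold, (13) gives $w\in X$ and $\frac12|F-c|\le Y\le2|F-c|$. With $\varphi_c(y)=2\varphi_0(y/2)$, inequality (16) yields

$$\varphi_c'(|F-c|)\operatorname{dist}(0,D_\tau(\theta))\ge1.$$

The range of $F$ is bounded, so finitely many intervals $(c-\eta_c,c+\eta_c)$ cover it. Let $\mathcal V$ be the set of their centers, and let $\varphi$ be the sum of the corresponding $\varphi_c$. If $F(w)$ lies in the interval centered at $c$, then $|F-c|\ge\operatorname{dist}(F,\mathcal V)$. Since $\varphi_c'$ is nonincreasing, (5) follows.

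Finally, assume (H.3) and let $c\notin G(\operatorname{crit}G)$. By Lemma 4.1 and compactness, $\operatorname{dist}(0,D_\tau(\theta))$ is bounded below by a positive constant when $\tau$ and $|F-c|$ are small. For such a center, use this interval and a linear $\varphi_c$, and omit $c$ from $\mathcal V$. Adding $\min_\Xi G$ ensures that $\mathcal V$ is nonempty. □

### A.7 Proof of Theorem 5.1

**Lemma A.1.** *Let $r\ge0$ be square integrable on $\mathbb R_+$, and put $\Delta(t)=\int_t^\infty r^2$. Let $\psi$ be a desingularizing function and let $K,\epsilon>0$. Suppose that, for almost every large $t$,*

$$\Delta(t)>Kt^{-1-\epsilon}\quad\Longrightarrow\quad\psi'(\Delta(t))\,r(t)\ge1.$$

*Then $r$ is integrable.*

*Proof.* Let $S=\{t:\Delta(t)\le Kt^{-1-\epsilon}\}$. For almost every large $t\notin S$, we have $r\le\psi'(\Delta)r^2=-(\psi\circ\Delta)'$, which is integrable.

On $S_n=S\cap[2^n,2^{n+1}]$, evaluating $\Delta$ at $\min S_n$ gives $\int_{S_n}r^2\le K2^{-n(1+\epsilon)}$. By Cauchy–Schwarz, $\int_{S_n}r\le\sqrt K\,2^{-n\epsilon/2}$, which is summable. □

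Let $E(t)=G_{\tau(t)}(\theta(t))$. Apply (15) with $\xi=-\dot\theta$. By Lemma 4.1(i),

$$\frac{\mathrm d}{\mathrm dt}\big(E+\omega(\tau)\big)\le-\|\dot\theta\|^2\qquad\text{almost everywhere}.$$

Since $E$ is bounded, it converges to some $c$, and

$$\Delta(t):=\int_t^\infty\|\dot\theta\|^2\le E(t)-c+\omega(\tau(t)).$$

If $\Delta>4\omega(\tau)$, then $E-c\ge\max(\Delta/2,2\omega(\tau))$. For large $t$, Theorem 4.2 with $\kappa=2m$ and the set $\mathcal V\cup\{c\}$ then gives $\varphi'(\Delta/2)\|\dot\theta\|\ge1$.

Since $\omega(\tau(t))=O(t^{-1-\epsilon/2})$, Lemma A.1 proves finite length. In particular, $\operatorname{dist}(0,D_{\tau(t_n)}(\theta(t_n)))\to0$ for some $t_n\to\infty$. Under (H.3), Lemma 4.1(ii) shows that the limit is critical. □

### A.8 Proof of Proposition 5.2

**The structure.** By [15, Example 2.11], every complex solution of

$$x^2y'=(1-\mathrm i)y-x\tag{18}$$

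on a bounded interval $(0,x_0]$ generates, together with the restricted analytic functions, an o-minimal structure. Integration by parts shows that

$$y_0(x)=\int_0^\infty\frac{xe^{-s}}{1-\mathrm i-xs}\,\mathrm ds$$

solves (18). So does $y_1=y_0+e^{-(1-\mathrm i)/x}$. We use the structure generated by $y_1$ on $(0,2]$, expanded by $\exp$.

The substitution $s=t/(1-t)$ gives $y_0(x)=\int_0^1k(x,t)\,\mathrm dt$, where $k$ is definable and $\mathscr C^\infty$ on $[0,2]\times[0,1]$. In particular $y_1$ is smooth up to $0$.

**The loss.** Let $\Xi$ be the closed disc of radius $2$, $\Theta$ the open disc of radius $3$, and $\mathcal C=[0,1]^2$. For $\theta=(1+x)e^{\mathrm i\phi}$ with $x>0$, put

$$\rho(\theta,t)=\epsilon_0\Big(\tfrac{11}{10}e^{-2/x}+e^{-1/x}\operatorname{Im}\big[e^{-\mathrm i\phi}(y_1(x)-k(x,t))\big]\Big).$$

Put $\rho=0$ for $\|\theta\|\le1$. This function is smooth and definable. Choose $\epsilon_0>0$ so that $|\rho|\le1/2$. With $z=1/x$ and $\chi=z-\phi$,

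$$P(\theta):=\int_0^1\rho(\theta,t)\,\mathrm dt=\epsilon_0e^{-2z}\big(\tfrac{11}{10}+\sin\chi\big).$$

Define $\mathcal L(\theta,u)=-s$, where $s\in[0,1]$ solves $u_1=s+\rho(\theta,u_2)s(1-s)$. The right-hand side has $s$-derivative at least $1/2$, so $\mathcal L$ is smooth and satisfies (H.2)–(H.3). Changing variables gives

$$e^{G_\tau/\tau}=J_0+J_1P,\qquad J_0=\int_0^1e^{-s/\tau}\,\mathrm ds,\quad J_1=\int_0^1(1-2s)e^{-s/\tau}\,\mathrm ds.$$

The ratio $J_1/J_0$ is continuous, lies in $(0,1)$, and tends to $1$ as $\tau\to0$. Hence $\nabla G_\tau$ is $\nabla P$ multiplied by a scalar between $\tau/C$ and $2\tau$. If $\int\tau=\infty$, every gradient descent trajectory of $P$ that stays in the interior of $\Xi$ is therefore traversed in full by a solution of (6).

**The spiral.** Along $\dot\theta=-\nabla P$,

$$\dot z=\epsilon_0e^{-2z}z^4\big(\tfrac{11}5+2\sin\chi-\cos\chi\big),\qquad\dot\phi=\epsilon_0e^{-2z}\|\theta\|^{-2}\cos\chi.$$

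Let $\chi_1=-\arccos(1/10)$ and $\chi_2=-\arccos(1/\sqrt5)$, so that $0<\chi_2-\chi_1<1$.

- At $\chi_1$, the parenthesis is at least $1/10$. Thus $\dot\chi>0$ when $z\ge2$.
- At $\chi_2$, it equals $11/5-\sqrt5<0$. Thus $\dot\chi<0$.

Start with $z=3$ and $\chi\in(\chi_1,\chi_2)$. While $\chi$ stays in this interval, $\phi$ increases, so $z=\phi+\chi>2$. The two sign conditions show that $\chi$ never leaves it.

Since $z<\phi$, we have $\dot\phi\ge e^{-2\phi}/C$. Therefore $\phi\to\infty$ and $z\to\infty$. Every point of the unit circle is a cluster point. □

### A.9 Proof of Theorem 5.3

**Step 1: bias and noise.** Fix $i,\theta,\tau$, and draw $N$ uniform points $u_j$. Put $W_j=e^{-U_i(\theta,u_j)/\tau}\in(0,1]$, with sample mean $\bar W$ and expectation $Z=Z_i$. Let

$$V=\frac1N\sum_jW_j\Big(\nabla_\theta\mathcal L_i(\theta,u_j)-\int\nabla_\theta\mathcal L_i\,\mathrm d\mu^i_{\theta,\tau}\Big).$$

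The error of the gradient estimate is $V/\bar W$, whose norm is at most $2\Lambda$. We have $\mathbb EV=0$, $\mathbb E\|V\|^2\le4\Lambda^2Z/N$ and $\mathbb E(\bar W-Z)^2\le Z/N$. The identity

$$\frac V{\bar W}=\frac VZ+\frac{V(Z-\bar W)}{Z^2}+\frac V{\bar W}\,\frac{(Z-\bar W)^2}{Z^2}$$

bounds the bias by $4\Lambda/(NZ)$. By Lemma 4.1(i) and the choice of $N_k$,

$$d_k=\nabla G_{\tau_k}(\theta_k)+e_k+\zeta_k,\qquad\|e_k\|\le C\tau_k,$$

where the $\zeta_k$ are martingale differences with $\|\zeta_k\|\le2\Lambda$.

Let $\alpha>0$, and let $v_{k,j}$, for $j\ge k$, be bounded vectors determined before the draws of step $j$. Almost surely, for all large $k$ and all $n>k$,

$$-\sum_{j=k}^{n-1}\gamma_j\langle\zeta_j,v_{k,j}\rangle\le\alpha\sum_{j=k}^{n-1}\gamma_j\|v_{k,j}\|^2+\frac{4\Lambda^2}\alpha\gamma_k\log k.\tag{19}$$

To see this, subtract the first term on the right from the left side, multiply by $\alpha/(2\Lambda^2\gamma_k)$, and exponentiate. By Hoeffding's lemma the result is a supermartingale in $n$. The maximal inequality bounds the failure probability for a given $k$ by $k^{-2}$, and Borel–Cantelli applies.

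We work on the event where (19) holds for the two choices made below.

Put $t_k=\sum_{j<k}\gamma_j$ and $\omega_k=\omega(\tau_k)$. For some $\epsilon>0$,

$$\omega_k+\sum_{j\ge k}\gamma_j(\gamma_j+\tau_j^2)=O(t_k^{-1-\epsilon}),\tag{20}$$

$$\gamma_k\log k+\tau_k^2+\max_{n:\ t_k\le t_n\le t_k+2}(\omega_k-\omega_n)=O(t_k^{-2-2\epsilon}).\tag{21}$$

Indeed, for $b<1$ we have $t_k\asymp k^{1-b}$, with $b/(1-b)>2$ and $a/(1-b)>1$, and the maximum in (21) is $O(\omega_k/t_k)$. For $b=1$, every term decays exponentially in $t_k$.

**Step 2: a recursion.** Define

$$\Phi_k=\min_{\theta\in\Xi}\big\{G_{\tau_k}(\theta)+\beta\|\theta-\theta_k\|^2\big\}.$$

Let $p_k$ be the unique minimizer, and put $r_k=\|\theta_k-p_k\|$. Then $\xi_k=2\beta(\theta_k-p_k)$ belongs to $D_{\tau_k}(p_k)$.

Fix $k$, and write $R_j=\|\theta_j-p_k\|^2$ for $j\ge k$. Apply (4) at $(\theta_j,\tau_j)$ and at $(p_k,\tau_k)$. Since $0\le G_{\tau_j}-G_{\tau_k}\le\omega_k-\omega_j$,

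$$\langle\nabla G_{\tau_j}(\theta_j),\theta_j-p_k\rangle\ge\langle\xi_k,\theta_j-p_k\rangle-\beta R_j-(\omega_k-\omega_j).$$

The projection is nonexpansive and $\|d_j\|\le\Lambda$, so

$$R_{j+1}\le R_j-2\gamma_j\langle\xi_k+\zeta_j,\theta_j-p_k\rangle+2\gamma_j\big(\beta R_j+\omega_k-\omega_j+C\tau_j\sqrt{R_j}\big)+\Lambda^2\gamma_j^2.\tag{22}$$

**Step 3: $\sum\gamma_kr_k<\infty$.** Test the minimum defining $\Phi_{k+1}$ at $p_k$. Inequality (22) with $j=k$ and Young's inequality give

$$\Phi_{k+1}\le\Phi_k-\beta^2\gamma_kr_k^2-2\beta\gamma_k\langle\zeta_k,\theta_k-p_k\rangle+\omega_k-\omega_{k+1}+C\gamma_k(\gamma_k+\tau_k^2).$$

Sum this, and use (19) with $v_{k,j}=\theta_j-p_j$ and $\alpha=\beta/4$. By (20)–(21), for large $k$ and all $n>k$,

$$\Phi_n+\frac{\beta^2}2\sum_{j=k}^{n-1}\gamma_jr_j^2\le\Phi_k+Ct_k^{-1-\epsilon}.$$

The bounded sequence $\Phi_k$ therefore converges to some $c$. Moreover, $\Delta_k=\sum_{j\ge k}\gamma_jr_j^2$ satisfies

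$$\frac{\beta^2}2\Delta_k\le\big(G_{\tau_k}(p_k)-c\big)+\beta r_k^2+Ct_k^{-1-\epsilon}.$$

Suppose $\Delta_k>Kt_k^{-1-\epsilon}$, with $K$ large. Then one of the first two terms on the right is at least $\beta^2\Delta_k/6$.

- If it is the second, then $r_k\ge\sqrt{\beta\Delta_k/6}$.
- If it is the first, then $2\omega_k\le\beta^2\Delta_k/6\le G_{\tau_k}(p_k)-c\le\Phi_k-c$, and the last quantity tends to $0$. For large $k$, Theorem 4.2 with $\kappa=2m$ and $\mathcal V\cup\{c\}$ gives $2\beta r_k\,\varphi'(\beta^2\Delta_k/6)\ge1$.

In both cases $\psi'(\Delta_k)r_k\ge1$, where $\psi(y)=C\big(\sqrt y+\varphi(\beta^2y/6)\big)$.

Set $r(t)=r_k$ on $[t_k,t_{k+1})$. On that interval $\Delta(t)\le\Delta_k$, and $t\le2t_k$ for large $k$. Thus Lemma A.1 applies, with a larger $K$, and gives $\sum\gamma_kr_k<\infty$.

**Step 4: convergence.** Let $t_k\le t_n\le t_k+2$, with $k$ large. Sum (22), using $|\langle\xi_k,\theta_j-p_k\rangle|\le\beta(r_k^2+R_j)$. By (21), and by (19) with $v_{k,j}=\theta_j-p_k$ and $\alpha=1$,

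$$R_n\le C\big(r_k^2+t_k^{-2-2\epsilon}\big)+C\sum_{j=k}^{n-1}\gamma_jR_j.$$

The discrete Gronwall lemma gives

$$\|\theta_n-\theta_k\|\le r_k+\sqrt{R_n}\le C\big(r_k+t_k^{-1-\epsilon}\big).\tag{23}$$

For each large integer $q$, let $k_q$ minimize $r_k$ among the indices with $q\le t_k<q+1$. The corresponding steps sum to at least $1/2$, so Step 3 gives $\sum_qr_{k_q}<\infty$. By (23),

$$\sum_q\ \max_{k_q\le n\le k_{q+1}}\|\theta_n-\theta_{k_q}\|<\infty.$$

Hence $\theta_k$ converges to some $\bar\theta\in\Xi$. Finally, $p_{k_q}\to\bar\theta$ and $\xi_{k_q}\to0$. Lemma 4.1(ii) gives $\bar\theta\in\operatorname{crit}G$. □
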